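# Optimal Model Selection via Residual-Energy Alarms in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model selection in realizable contextual bandits with arbitrary finite function classes. Foster, Krishnamurthy and Luo asked whether regret of order $T^\alpha D^{1-\alpha}$ is attainable for some $\alpha<1$, where $D$ is the unknown log-cardinality of the smallest correct class. This is known to be impossible with Bernoulli rewards. We prove that with sub-exponential additive noise it is attainable exactly when
$$\alpha\ge\alpha_\star:=\frac{3-\sqrt3}{2}\approx0.634 .$$
The upper bound allows adversarial contexts and requires neither the noise law nor its variance. The lower bound holds for independent contexts and standard Gaussian noise. The same threshold holds for every natural exponential family of rewards supported on at least three points, with means in a compact interior interval. We also determine, up to logarithms, the tradeoff between the regret on a small class and on a large one. The algorithm compares squared residuals on exploratory rounds with the noise floor seen during ordinary play, and explores more only after an alarm.

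## 1 Introduction

A contextual bandit learner with $K$ actions can attain regret of order $\sqrt{KT\log|\mathcal F|}$ if it knows a finite class $\mathcal F$ containing the mean reward function. In model selection it is given classes $\mathcal F_1\subset\dots\subset\mathcal F_M$, but not the smallest index $m_\star$ of a correct class. Foster et al. (2020b, Open Problem 2) asked whether some $\alpha\in[1/2,1)$ admits the guarantee
$$\mathbb E R_T\le \operatorname{poly}(K,M,\log\log|\mathcal F_M|)\;T^\alpha(\log|\mathcal F_{m_\star}|)^{1-\alpha}.\tag{1}$$
Marinov and Zimmert (2021) showed that no algorithm achieves (1) in all stochastic environments. Their instances use Bernoulli rewards. This leaves open the usual regression model, in which a reward is its mean plus noise, even when the noise is Gaussian. We determine the attainable exponents in that model.

Our starting point is an idea of Madhusudanarao and Singh (2026) from minimum-variance control. A correct controller reduces output power to the noise floor, so power above the floor reveals a mismatch before the plant is identified. A correct reward predictor has the same property. If it overlooks a good action in many contexts, its squared residuals on exploratory rounds exceed the noise variance. Learning *which* contexts these are takes a number of samples proportional to $\log|\mathcal F_{m_\star}|$. The number needed to detect that they exist does not depend on the class.

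The floor need not be known. Online regression keeps the prediction error small along the learner's own trajectory, so ordinary rounds supply the floor at no cost. For Bernoulli rewards the signal disappears, because spreading out the means lowers the noise variance by exactly the energy that it adds.

Our algorithm, SquareCB-EA, adds energy alarms to SquareCB (Foster and Rakhlin, 2020). It can be run with any online predictor and needs no bound on that predictor's error.

**Contributions.**

1. **Model selection for arbitrary classes.** Theorem 5 proves (1) for every $\alpha\ge\alpha_\star$. The noise variance may be unknown and may vary with time and context, provided it is common to the actions. No separation between classes and no distributional condition on contexts is needed.

2. **The optimal exponent and tradeoff.** Theorem 6 rules out every $\alpha<\alpha_\star$, for all algorithms. Theorem 7 shows that regret $B$ on a small class is compatible with regret
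$$\sqrt{KTD}+T\min\Big\{\frac{KD}{B},\Big(\frac{K^2}{B}\Big)^{1/3}\Big\}$$
on a class of log-cardinality $D$. Up to logarithms and truncation at $T$, this is optimal in $K$, $T$, $B$ and $D$.

3. **Other rewards and action sets.** The results cover all natural exponential families except the two-point ones. The upper bounds extend to infinite classes and to linear action sets.

### 1.1 Related Work

The closest predecessor is Marinov and Zimmert (2021). Building on corralling (Agarwal et al., 2017), they obtain regret $\widetilde O(B+KTD/B)$ for a fixed number of classes. They prove it tight for adaptive adversaries, and for proper algorithms in stochastic environments. This bound is linear in $T$ once $D\ge B/K$, whereas ours is sublinear until $D$ approaches $T/K$. Our lower bound adapts their use of one random context coordinate per hypothesis.

Foster et al. (2019) obtain $\widetilde O(T^{2/3}d^{1/3})$ and $\widetilde O(T^{3/4}+\sqrt{Td})$ for nested linear classes of unknown dimension $d$, under independent contexts and an eigenvalue condition. They also exploit the fact that testing is cheaper than learning, through an estimator specific to linear models. Foster et al. (2020b) ask whether testing can succeed beyond such settings. For general classes, the guarantees of Ghosh et al. (2021) and Krishnamurthy et al. (2024) depend on how far the incorrect classes are from the truth. Knowing the optimal reward also permits adaptation (Locatelli and Carpentier, 2018); we do not assume that knowledge.

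Residual tests at the scale $n^{-1/4}$ are classical in the theory of confidence sets (Li, 1989; Baraud, 2004). Ingster et al. (2010) show how knowledge of the variance affects detection in sparse regression, and our lower bound uses a sequential form of the truncated second-moment method from that literature. Overdispersion of exponential-family mixtures is studied by Shaked (1980). Inverse gap weighting is due to Abe and Long (1999). Our predictor is standard exponential weighting (Vovk, 1990; Juditsky et al., 2008).

## 2 MODEL AND SCOPE

Fix $T\ge4$ and $K\ge2$. In round $t$ the learner sees a context $x_t$, which may depend on the past. It chooses one of $K$ actions, $a_t$, and observes
$$r_t=\mu_t(a_t)+w_t,\qquad \mu_t(a):=f_\star(x_t,a)\in[0,1].$$
The regret is
$$R_T:=\sum_{t=1}^T\Big(\max_a\mu_t(a)-\mu_t(a_t)\Big).$$
Let $\mathcal H_t$ contain everything determined before the learner randomizes in round $t$, including $x_t$. All function classes take values in $[0,1]$. When referring to (1), we take $|\mathcal F_1|\ge2$.

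**Assumption 1 (Common noise floor).** The learner knows constants $\kappa\ge1$, $\eta\ge0$, $c_V>0$, $A\ge1$ and a function $V\in C^2[0,1]$ with
$$c_V\le1+V''/2\le Ac_V.$$
Conditional on $\mathcal H_t$ and on the learner's randomization in round $t$,
$$\mathbb Ew_t=0,\qquad \mathbb Ee^{\theta w_t}\le e^{\kappa^2\theta^2/2}\quad(|\theta|\le1/\kappa),\qquad \big|\mathbb Ew_t^2-\sigma_t^2-V(\mu_t(a_t))\big|\le\eta.$$
Here $\sigma_t^2$ is $\mathcal H_t$-measurable and unknown to the learner.

The principal case is *additive noise*, where $V=0$, $\eta=0$ and $c_V=A=1$. It includes i.i.d. sub-exponential noise with an unknown law.

A *regular family* is a natural exponential family $(P_\mu)$, indexed by its mean, whose support has at least three points and whose open range of means contains $[0,1]$. Gaussian, Poisson, gamma and binomial rewards with at least two trials qualify, after a compact interior interval of means is rescaled to $[0,1]$. By Lemma 10, regular families satisfy Assumption 1 with $\sigma_t=\eta=0$. Bernoulli rewards have $V(\mu)=\mu(1-\mu)$ and hence $1+V''/2=0$.

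Constants $c,C>0$ depend only on $\kappa,V,c_V,A$ and, where one is fixed, on the reward family.

## 3 SQUARECB-EA

The inputs are a budget $B\ge1$ and a confidence level $\delta\in(0,1/2]$. The budget is the regret we accept when the true class is small.

**Predictions.** An online predictor supplies an $\mathcal H_t$-measurable vector $\hat y_t\in[0,1]^K$. Its errors are
$$e_t:=\hat y_t-\mu_t,\qquad \varepsilon_t:=\mathbb E[e_t(a_t)^2\mid\mathcal H_t],\qquad \mathcal E:=\sum_{t=1}^T\varepsilon_t .$$
For model selection we use exponential weights. Given a prior $\pi$ of total mass at most one on a countable class, set $\beta=1/(4\kappa^2)$ and
$$\nu_t(f)\propto\pi(f)\exp\Big(-\beta\sum_{i<t}(r_i-f(x_i,a_i))^2\Big),\qquad \hat y_t(a)=\sum_f\nu_t(f)f(x_t,a).\tag{2}$$
The predictor is not reset after an alarm.

**Gap weighting.** Let $\hat a_t$ maximize $\hat y_t$, and put $g_t(a)=\hat y_t(\hat a_t)-\hat y_t(a)$. For a scale $u>0$, define
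$$p_t^u(a)=\frac{u}{K(u+g_t(a))}\qquad(a\ne\hat a_t),$$
and place the remaining mass on $\hat a_t$. Write $\varepsilon_t^{(u)}=\sum_ap_t^u(a)e_t(a)^2$. Appendix C verifies that
$$\sum_ap_t^u(a)g_t(a)\le u,\qquad \max_a\mu_t(a)-\max_a\hat y_t(a)\le u+\frac K{4u}\varepsilon_t^{(u)}.\tag{3}$$

**Residual energy.** With $y=\hat y_t(a_t)$, the score of round $t$ is
$$h_t:=\frac{(r_t-y)^2-V(y)-V'(y)(r_t-y)}{c_V}.\tag{4}$$
For additive noise this is the squared residual.

**Choosing the scales and thresholds.** Put $\ell=\log(T/\delta)$, $\Lambda=\lceil\log_2T\rceil$ and $L=C_0\ell^3$, where $C_0\ge1$ is fixed in Appendix A. Define
$$\rho_0:=\max\Big\{\frac BT,\ \Big(\frac{2\Lambda K^2L}{B}\Big)^{1/3},\ 2\sqrt{\frac{K\eta}{c_V}}\Big\},\qquad \rho_j:=2^j\rho_0.\tag{5}$$
Phase $j$ has base scale $s_j$, where $s_0=B/T$ and $s_j=\rho_j$ for $j\ge1$. It monitors the scales $U_j=\{\rho_i:i\ge j,\ \rho_i<1\}$, using
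$$\lambda_u:=\frac{s_j}{2\Lambda u},\qquad \tau_u:=\frac{T\lambda_uu^2}{K}\qquad(u\in U_j).\tag{6}$$
Since $\rho_0\ge1/T$, we have $|U_j|\le\Lambda$. Since $s_j\le\rho_j$, it follows that $\sum_u\lambda_u\le1/2$.

**Algorithm 1: SquareCB-EA**

1. Set $j=0$. Stop after round $T$.
2. Begin phase $j$ with $S_u=0$ for all $u\in U_j$.
3. In each round, draw a label $z_t$ equal to $u\in U_j$ with probability $\lambda_u$, and to $0$ otherwise. Draw $a_t$ from $p_t^u$ if $z_t=u$, and from $p_t^{s_j}$ if $z_t=0$.
4. Observe $r_t$ and update the predictor. For every $u\in U_j$, add $(\mathbf 1\{z_t=u\}-\lambda_u)h_t$ to $S_u$.
5. If some $S_u>2\tau_u$, raise an alarm, increase $j$ by one and go to step 2. Otherwise go to step 3.

## 4 FINITE-TIME ANALYSIS

We first show that an alarm certifies a large prediction error, and that silence certifies that little reward is being overlooked. Together these give a regret bound in terms of the realized error $\mathcal E$.

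**Detection guarantee.** Let $\mathcal P_j$ be the set of rounds in phase $j$, and let $\mathcal E_j=\sum_{t\in\mathcal P_j}\varepsilon_t$.

**Theorem 2 (Alarms and silence).** Under Assumption 1, with probability at least $1-\delta/2$, the following hold for every phase $j$.

(i) If phase $j$ ends in an alarm, then $\mathcal E_j\ge Ts_j\rho_j/(2A\Lambda K)$.

(ii) For every $u\in U_j$,
$$\sum_{t\in\mathcal P_j}\varepsilon_t^{(u)}\le \frac{4Tu^2}{K}+A\mathcal E_j.$$

*Proof.* See Appendix A. ∎

**What the test measures.** The multiplier $\mathbf 1\{z_t=u\}-\lambda_u$ has conditional mean zero, so the unknown floor cancels from the drift of $S_u$. What remains compares the prediction error at scale $u$ with the error under the learner's own action distribution.

By (3), overlooking a gain of several times $u$ requires error of order $u^2/K$ at scale $u$. A probe at that scale has predicted cost at most $u$, so the budget pays for about $B/u$ probes. They measure average energy to accuracy about $\sqrt{u/B}$. The test therefore resolves every $u\gtrsim(K^2/B)^{1/3}$, whatever the complexity of $f_\star$.

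**Lemma 3 (Prediction error).** Under Assumption 1, use the predictor (2) with any rule for choosing actions. Fix $f$ with $\pi(f)>0$ and $\|f-f_\star\|_\infty\le\omega$. With probability at least $1-2\delta$,
$$\mathcal E\le16\kappa^2\Big(\log\frac1{\pi(f)}+2\log\frac1\delta\Big)+6T\omega^2.$$

*Proof.* See Appendix B. ∎

**Theorem 4 (Regret for any predictor).** Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies
$$R_T\le C\left[B+\ell+\sqrt{\ell KT\mathcal E}+T\min\Big\{\frac{\ell K\mathcal E}{B},\ \Big(\frac{\ell^4K^2}{B}\Big)^{1/3}+\sqrt{K\eta}\Big\}\right].\tag{7}$$

**Theorem 5 (Model selection).** Let $\alpha\in[\alpha_\star,1)$, and suppose Assumption 1 holds with $\eta\le T^{-2\alpha/3}$. Run Algorithm 1 with $B=\sqrt K\,T^\alpha$, $\delta=1/T$ and the predictor (2), using the prior
$$\pi(f)=\sum_m\frac{\mathbf 1\{f\in\mathcal F_m\}}{m(m+1)|\mathcal F_m|}.$$
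If $f_\star\in\mathcal F_{m_\star}$ and $D:=2+\log(m_\star|\mathcal F_{m_\star}|)$, then
$$\mathbb ER_T\le C\sqrt K\;T^\alpha D^{1-\alpha}\log^2D.$$
In particular, (1) holds.

*Proof of Theorems 4 and 5.* See Appendix C. ∎

**Other budgets.** Suppose $\eta=0$. The choice $B=\sqrt{KT}$ gives regret
$$\widetilde O\Big(\sqrt{KTD}+\sqrt K\min\{D\sqrt T,\ T^{5/6}\}\Big).$$
Thus the learner can keep the minimax rate on classes of constant size while paying at most an additive $\widetilde O(\sqrt K\,T^{5/6})$ on all others. The choice $B=\sqrt K\,T^{3/4}$ gives $\widetilde O(\sqrt{KTD}+\sqrt K\,T^{3/4})$, which is the known-class rate whenever $D\ge\sqrt T$.

## 5 OPTIMALITY OF THE EXPONENT AND THE TRADEOFF

Suppose that contexts are i.i.d. and that an action with mean $\mu$ yields a reward with law $P_\mu$. The learner knows the context distribution and the family $(P_\mu)$. Put
$$\varphi_\pm:=\frac{dP_{1/2\pm\Delta}}{dP_{1/2}}-1,\qquad \bar\varphi:=\frac{\varphi_++\varphi_-}{2}.$$
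Call the family *smooth* if there are $C_\chi\ge1$ and $\Delta_0>0$ such that these densities exist and
$$\|\varphi_\pm\|^2\le C_\chi\Delta^2,\qquad \|\bar\varphi\|^2\le C_\chi\Delta^4\qquad(0<\Delta\le\Delta_0),\tag{8}$$
with norms in $L^2(P_{1/2})$. We shrink $\Delta_0$ so that $\Delta_0\le1/4$ and $C_\chi\Delta_0^2\le1$.

Every regular family is smooth by Lemma 10. For $N(\mu,1)$, the two squared norms are $e^{\Delta^2}-1$ and $\cosh(\Delta^2)-1$. For a bounded example, let $P_{1/2+x}$, $|x|\le1/4$, put masses
$$\tfrac14-x+2x^2,\qquad \tfrac12-4x^2,\qquad \tfrac14+x+2x^2$$
on $0,\frac12,1$. This family is smooth and has constant variance $1/8$.

**Theorem 6 (Lower bound).** Fix a smooth family. For all $K\ge2$, $T\ge4$, $B>0$ and $D\ge4\log T+33$, there are a context distribution, a class $\mathcal F$ with $\log|\mathcal F|\le D$, and $f_0\in\mathcal F$ with the following property. Every algorithm with $\mathbb E_{f_0}R_T\le B$ satisfies
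$$\max_{f\in\mathcal F}\mathbb E_fR_T\ge cT\min\Big\{1,\ \frac{KD}B,\ \Big(\frac{K^2}B\Big)^{1/3}\Big\}.\tag{9}$$
Consequently, no algorithm achieves (1) with $\alpha\in[1/2,\alpha_\star)$, even for $K=M=2$ and with additional powers of $\log T$.

*Proof.* See Appendix D. ∎

**Lower-bound argument.** Under $f_0$, one safe action is better than all others by $\Delta/2$. Each alternative moves one other action, determined by the context, up or down by $\Delta$. Identifying the alternative takes about $KD/\Delta^2$ unsafe pulls. Detecting its excess energy takes about $K^2/\Delta^4$. The proof shows that no adaptive strategy does substantially better than the cheaper of these two methods.

To state the tradeoff, define
$$\Phi(B,D):=\sup\ \inf_{\text{algorithms with }\mathbb E_{f_0}R_T\le B}\ \max_{f\in\mathcal F}\mathbb E_fR_T.$$
The supremum is over context distributions and pairs $f_0\in\mathcal F$ with $\log|\mathcal F|\le D$.

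**Theorem 7 (Pareto frontier).** Fix a regular family. Suppose $D\ge4\log(KT)+33$ and $B\ge C\sqrt{KT}\log T$. With
$$\Psi:=\min\left\{T,\ \sqrt{KTD}+T\min\Big\{\frac{KD}B,\Big(\frac{K^2}B\Big)^{1/3}\Big\}\right\},$$
we have
$$\frac{c\,\Psi}{\sqrt{\log K}}\le\Phi(B,D)\le C\,\Psi\log^2T.$$

*Proof.* See Appendix E. ∎

For Gaussian rewards the upper bound is attained with $V=0$. Knowledge of the variance therefore improves the frontier by at most logarithmic factors.

## 6 INFINITE CLASSES AND LARGE ACTION SETS

Take $\eta=0$ in this section.

**Infinite classes.** Lemma 3 allows each class to be replaced by a sup-norm cover. For bounded linear models with features in the unit ball, a $1/T$-cover gives regret $\widetilde O(\sqrt K\,T^{\alpha_\star}d^{1-\alpha_\star})$, where $d$ is the unknown dimension or sparsity. The contexts may be adversarial.

If class $m$ has metric entropy $O(\omega^{-p_m})$, cover it at radius $T^{-1/(p_m+2)}$. Then $\mathcal E=\widetilde O(T^{p/(p+2)})$ for $p=p_{m_\star}$. With $B=\sqrt K\,T^{3/4}$, Theorem 4 gives regret $\widetilde O(\sqrt K\,T^{(p+1)/(p+2)})$ whenever $p\ge2$. This is the rate obtained by tuning SquareCB to the true class.

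**Proposition 8 (Structured actions).** Let the action set be finite, and let $\mathcal M$ be a convex set of mean vectors containing every $\mu_t$ and $\hat y_t$. Suppose there is $k\ge1$ such that, for each $\hat y\in\mathcal M$ and $u>0$, some action distribution $p$ satisfies
$$\max_a\mu(a)-\mathbb E_p\mu\le u+\frac k{4u}\mathbb E_p(\mu-\hat y)^2\qquad\text{for all }\mu\in\mathcal M.\tag{10}$$
Use this distribution at scale $u/2$ as $p_t^u$, and replace $K$ by $4k$ in the tuning. Then Theorems 4 and 5 hold with $K$ replaced by $4k$.

*Proof.* The analysis uses the action set only through (3). Taking $\mu=\hat y_t$ in (10) gives its first inequality. For the second, put $\varepsilon=\varepsilon_t^{(u)}$. Then
$$\max_a\mu_t(a)-\max_a\hat y_t(a)\le\frac u2+\frac{k\varepsilon}{2u}+\sqrt\varepsilon\le u+\frac{(k+1)\varepsilon}{2u}\le u+\frac{k\varepsilon}{u}.\qquad∎$$

When mean rewards are linear in an action vector in $\mathbb R^d$, (10) holds with $k=d$ (Foster et al., 2020a).

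## 7 LIMITATIONS

Some restriction on the noise is necessary, in view of Marinov and Zimmert (2021). Ours excludes unknown dependence of the variance on the action beyond the tolerance $\eta$. We also require realizability, and make no claim about the agnostic version of (1).

The algorithm uses the horizon and a tail bound. It calls its predictor once per round, but the predictor (2) is inefficient for large classes. The lower bound concerns worst-case classes on a large context space, so particular hierarchies may admit better exponents. We have not optimized logarithmic factors.

## 8 CONCLUSION

Under additive noise, and for every regular reward family, the guarantee (1) is attainable exactly when $\alpha\ge(3-\sqrt3)/2$. Residual energy above the noise floor reveals overlooked reward without identifying the reward function. The exponent results from balancing the cost of this test against the cost of learning.

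**AI Use Statement.** The results and text were produced by an AI system. The proofs have not been refereed or machine-checked.

## ROADMAP OF THE APPENDICES

**A.** Proves the detection guarantee.

**B.** Bounds the prediction error of exponential weights.

**C.** Derives the regret bound and the attainable exponents.

**D.** Proves the lower bound for arbitrary algorithms.

**E.** Treats exponential families and completes the frontier.

## A DETECTOR PROOFS

Fix $j$ and $u\in U_j$, and put $\eta'=\eta/c_V$. The event $\{t\in\mathcal P_j\}$ belongs to $\mathcal H_t$. On this event let $X_t=(\mathbf 1\{z_t=u\}-\lambda_u)h_t$, and otherwise let $X_t=0$.

### A.1 Drift

Write $y=\hat y_t(a_t)$ and $\mu=\mu_t(a_t)$. Up to an error of at most $\eta$, the quantity $c_V\mathbb E[h_t\mid\mathcal H_t,z_t,a_t]$ equals
$$\sigma_t^2+(\mu-y)^2+V(\mu)-V(y)-V'(y)(\mu-y).$$
Taylor's theorem therefore gives $\mathbb E[h_t\mid\mathcal H_t,z_t,a_t]=\sigma_t^2/c_V+d_t$, where
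$$e_t(a_t)^2-\eta'\le d_t\le Ae_t(a_t)^2+\eta'.$$
Since $\sigma_t^2$ is $\mathcal H_t$-measurable, for $t\in\mathcal P_j$ we have
$$\mathbb E[X_t\mid\mathcal H_t]=\mathbb E[\mathbf 1\{z_t=u\}d_t\mid\mathcal H_t]-\lambda_u\mathbb E[d_t\mid\mathcal H_t].$$
Hence
$$\lambda_u\big(\varepsilon_t^{(u)}-A\varepsilon_t-2\eta'\big)\le\mathbb E[X_t\mid\mathcal H_t]\le\lambda_u\big(A\varepsilon_t^{(u)}+2\eta'\big).\tag{11}$$
Because $Ts_j\ge B$ and $\rho_0\le u<1$, the tuning (5)–(6) gives
$$\tau_u\ge\frac{\tau_u^2}{T\lambda_u}=\frac{Ts_ju^3}{2\Lambda K^2}\ge L,\qquad 2T\lambda_u\eta'\le\frac{\tau_u}2.\tag{12}$$

### A.2 Concentration

Conditional on $(\mathcal H_t,z_t,a_t)$, Assumption 1 gives $\mathbb P(|w_t|>x)\le2e^{1/2-x/\kappa}$. Also $|h_t|\le C(1+w_t^2)$. Under the same conditioning there is thus a constant $C_1$ with
$$\mathbb Eh_t^2\le C_1,\qquad \mathbb P(|h_t|>C_1\ell^2)\le(\delta/T)^4.$$
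Let $\bar X_t=X_t\mathbf 1\{|h_t|\le C_1\ell^2\}$. With probability at least $1-\delta/4$, no score is truncated in any round. By Cauchy–Schwarz, truncation changes each conditional mean by at most $\sqrt{C_1}(\delta/T)^2$.

We use the following form of Freedman's (1975) inequality. If a martingale starts at zero, has increments bounded by $b$ in absolute value, and has total conditional variance at most $v$, then its absolute value ever exceeds $\sqrt{2vx}+2bx$ with probability at most $2e^{-x}$.

The increments $\bar X_t-\mathbb E[\bar X_t\mid\mathcal H_t]$ satisfy these conditions with $b=2C_1\ell^2$ and $v=C_1T\lambda_u$. Take $x=\log(8\Lambda^2/\delta)$ and a union bound over the at most $\Lambda^2$ pairs $(j,u)$. With probability at least $1-\delta/2$, for all pairs and all $n\le T$,
$$\Big|\sum_{t\le n}\big(X_t-\mathbb E[X_t\mid\mathcal H_t]\big)\Big|\le C\big(\sqrt{T\lambda_u\ell}+\ell^3\big)\le C\tau_u\Big(\sqrt{\frac\ell L}+\frac{\ell^3}L\Big).$$
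The last step uses (12). Fix $C_0$ large enough that the right side is at most $\tau_u/2$.

### A.3 Proof of Theorem 2

On this event, (11) and (12) show that after every prefix $\mathcal P$ of phase $j$,
$$\lambda_u\sum_{t\in\mathcal P}\varepsilon_t^{(u)}-A\lambda_u\mathcal E_j-\tau_u\ \le\ S_u\ \le\ A\lambda_u\sum_{t\in\mathcal P}\varepsilon_t^{(u)}+\tau_u.\tag{13}$$

Suppose scale $u$ raises an alarm. Since $\lambda_u\varepsilon_t^{(u)}\le\varepsilon_t$, the upper bound in (13) gives
$$A\mathcal E_j>\tau_u=\frac{Ts_ju}{2\Lambda K}.$$
As $u\ge\rho_j$, this proves (i).

For (ii), an empty phase needs no argument. Otherwise $S_u\le2\tau_u$ just before the last round of the phase. That round contributes $\lambda_u\varepsilon_t^{(u)}\le1\le\tau_u$. The lower bound in (13) then gives
$$\lambda_u\sum_{t\in\mathcal P_j}\varepsilon_t^{(u)}\le4\tau_u+A\lambda_u\mathcal E_j.$$
Divide by $\lambda_u$. ∎

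## B THE PREDICTION ERROR

We prove Lemma 3. For a function $g$, put $d_t(g)=g(x_t,a_t)-\mu_t(a_t)$, and define
$$W_t:=\sum_g\pi(g)\exp\Big(-\beta\sum_{i\le t}\big(d_i(g)^2-2w_id_i(g)\big)\Big).$$
Since $(r_t-g(x_t,a_t))^2=w_t^2+d_t(g)^2-2w_td_t(g)$,
$$\frac{W_t}{W_{t-1}}=\sum_g\nu_t(g)\,e^{-\beta d_t(g)^2+2\beta w_td_t(g)}.$$
For $|d|\le1$, Assumption 1 and $2\kappa^2\beta^2=\beta/2$ give the conditional bound
$$\mathbb Ee^{-\beta d^2+2\beta w_td}\le e^{-\beta d^2/2}\le1-\beta d^2/4.$$
Jensen's inequality gives $\sum_g\nu_t(g)d_t(g)^2\ge e_t(a_t)^2$. Thus $\mathbb E[W_t/W_{t-1}\mid\mathcal H_t]\le e^{-\beta\varepsilon_t/4}$, and so $\mathbb E[W_Te^{\beta\mathcal E/4}]\le1$. By Markov's inequality, with probability at least $1-\delta$,
$$\frac{\beta\mathcal E}4\le\log\frac1\delta-\log W_T\le\log\frac1{\delta\pi(f)}+\beta T\omega^2-2\beta\sum_tw_td_t(f).$$
The same moment bound gives $\mathbb E\exp\big(-2\beta\sum_tw_td_t(f)\big)\le e^{\beta T\omega^2/2}$. With probability at least $1-\delta$, we therefore have
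$$-2\beta\sum_tw_td_t(f)\le\beta T\omega^2/2+\log(1/\delta).$$
Combine the two events and multiply by $4/\beta=16\kappa^2$. ∎

## C REGRET ANALYSIS

### C.1 Verification of (3)

Each term $p_t^u(a)g_t(a)$ is at most $u/K$, which gives the first inequality. Since $p_t^u(\hat a_t)\ge1/K$, every action satisfies $p_t^u(a)\ge u/(K(u+g_t(a)))$. If $a$ maximizes $\mu_t$, then
$$\mu_t(a)-\hat y_t(\hat a_t)=-e_t(a)-g_t(a)\le u+\frac{e_t(a)^2}{4(u+g_t(a))}\le u+\frac K{4u}p_t^u(a)e_t(a)^2.$$
This gives the second.

### C.2 Proof of Theorem 4

Work on the event of Theorem 2. Let $O_t=\max_a\mu_t(a)-\max_a\hat y_t(a)$. The conditional expected regret of round $t$ is
$$\operatorname{reg}_t=O_t+\mathbb E[g_t(a_t)\mid\mathcal H_t]+\mathbb E[e_t(a_t)\mid\mathcal H_t].$$
In phase $j$, (3) bounds the middle term by $s_j+\sum_u\lambda_uu\le3s_j/2$. The last term is at most $\sqrt{\varepsilon_t}$. Therefore
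$$G_j:=\sum_{t\in\mathcal P_j}\operatorname{reg}_t\le\sum_{t\in\mathcal P_j}O_t+\frac32Ts_j+\sqrt{T\mathcal E_j}.\tag{14}$$

*A bound for every phase.* For $u\in U_j$, (3) and Theorem 2(ii) give
$$\sum_{t\in\mathcal P_j}O_t\le2Tu+\frac{AK\mathcal E_j}{4u}.$$
This also holds for $u\ge1$, because $O_t\le1$. It thus holds for every $u=\rho_i$ with $i\ge j$. Choose the smallest such $u$ that is at least $\sqrt{AK\mathcal E_j/T}$. Then $u\le\max\{\rho_j,2\sqrt{AK\mathcal E_j/T}\}$, and (14) yields
$$G_j\le4T\rho_j+6\sqrt{AKT\mathcal E_j}.\tag{15}$$

*A second bound for phase 0.* The label $0$ has probability at least $1/2$, so $\varepsilon_t^{(s_0)}\le2\varepsilon_t$. Applying (3) with $u=s_0$ in (14) gives
$$G_0\le3B+\frac{KT\mathcal E}B+\sqrt{T\mathcal E}.\tag{16}$$

*Summing over phases.* Let $J$ be the number of alarms. Only phases with $\rho_j<1$ can raise one, so $J\le\Lambda$. By (15) and Cauchy–Schwarz,
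$$\sum_jG_j\le8T\rho_J+6\sqrt{A(\Lambda+1)KT\mathcal E}.$$
There are three cases.

- If $J=0$, use the smaller of (15) and (16) instead.
- If $J=1$, Theorem 2(i) for phase 0 gives $\rho_0\le2A\Lambda K\mathcal E/B$. Hence $8T\rho_1=16T\min\{\rho_0,\,2A\Lambda K\mathcal E/B\}$.
- If $J\ge2$, Theorem 2(i) for phase $J-1$ gives $T\rho_{J-1}^2\le2A\Lambda K\mathcal E$. Hence $8T\rho_J\le16\sqrt{2A\Lambda KT\mathcal E}$.

In every case,
$$\sum_t\operatorname{reg}_t\le C\Big[B+\sqrt{\ell KT\mathcal E}+T\min\{\ell K\mathcal E/B,\ \rho_0\}\Big].$$
Finally, $e^x\le1+2x$ on $[0,1]$ implies $\mathbb E\exp(R_T-2\sum_t\operatorname{reg}_t)\le1$. Thus $R_T\le2\sum_t\operatorname{reg}_t+\log(2/\delta)$ with probability at least $1-\delta/2$. Substituting (5) proves (7). ∎

### C.3 Proof of Theorem 5

The claim is trivial if $D\ge T$, so assume $D<T$. Here $\ell=2\log T$ and $\log(1/\pi(f_\star))\le2D$. With probability at least $1-3/T$, both (7) and $\mathcal E\le C(D+\ell)$ hold. The complementary event contributes at most $3$ to the expected regret.

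Suppose $D\le T^{1/5}$. Since $2\alpha-1\ge2-\sqrt3>1/4$, we have $\ell\mathcal E\le CT^{2\alpha-1}$. Using the first entry of the minimum, every term of (7) is at most $C\sqrt K\,T^\alpha$.

Suppose instead that $D>T^{1/5}$. Then $\ell\le10\log D$ and $\mathcal E\le CD$. Also $\sqrt{K\eta}\le\sqrt K\,T^{-\alpha/3}=(K^2/B)^{1/3}$. Hence
$$R_T\le C\sqrt K\,\log^2D\,\Big[T^\alpha+\sqrt{TD}+T\min\{DT^{-\alpha},T^{-\alpha/3}\}\Big].$$
The first two terms in brackets are each at most $T^\alpha D^{1-\alpha}$. By $\min\{x,y\}\le x^{1-\alpha}y^\alpha$, the third is at most
$$D^{1-\alpha}\,T^{\,1-\alpha+2\alpha^2/3}.$$
This exponent of $T$ is at most $\alpha$ exactly when $2\alpha^2-6\alpha+3\le0$, which holds on $[\alpha_\star,1)$. ∎

## D THE LOWER BOUND

### D.1 Construction

Fix $\Delta\in(0,\Delta_0]$. Put $k=K-1$ and $N=\lfloor e^D\rfloor-1\ge e^D/2$. Label the actions $0,1,\dots,k$. A context has $N$ independent coordinates $x^i=(b^i,\xi^i)$, each uniform on $\{1,\dots,k\}\times\{-1,+1\}$.

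Let $\mathcal F=\{f_0,\dots,f_N\}$. Every function gives action $0$ the mean $(1+\Delta)/2$. For $a\ge1$ and $i\ge1$, set
$$f_0(x,a)=\tfrac12,\qquad f_i(x,a)=\tfrac12+\Delta\,\xi^i\,\mathbf 1\{b^i=a\}.$$
Write $\mathbb P_i$ for the law of the interaction under $f_i$. Let $n_t$ count the nonzero actions through round $t$, and define
$$n_\star:=\frac1{400C_\chi}\min\Big\{T,\frac{kD}{\Delta^2},\frac{k^2}{\Delta^4}\Big\},\qquad n:=\lfloor n_\star\rfloor,\qquad \mathcal A:=\{n_T\le n\}.$$

### D.2 Indistinguishability

**Lemma 9.** Every algorithm satisfies $N^{-1}\sum_{i=1}^N\mathbb P_i(\mathcal A)\ge\mathbb P_0(\mathcal A)-1/4$.

*Proof.* All expectations in this proof are under $\mathbb P_0$. Let $\mathcal G_t$ contain the algorithm's random seed and the first $t$ rounds. Then $x_t$ is independent of $\mathcal G_{t-1}$, and $a_t$ is determined by $(\mathcal G_{t-1},x_t)$. Set
$$\chi=C_\chi\Delta^2\le1,\qquad \gamma=\frac{2C_\chi\Delta^4}{k^2},\qquad q=\Big\lceil8\Big(\frac nk+1\Big)\Big\rceil,\qquad v=\frac{e^{\chi q}}N.$$
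The definition of $n$ gives $\chi q\le D/2+9$. Together with $D\ge4\log T+33$, it yields
$$\gamma n\le\frac1{200},\qquad v\le2e^{9-D/2}\le\frac1{800T^2}.\tag{17}$$

*Truncated likelihood ratios.* Let $I_t=\mathbf 1\{a_t\ne0,\ n_{t-1}<n\}$, so that $\sum_tI_t\le n$. Let $Q_{i,t}=\sum_{s\le t}I_s\mathbf 1\{b_s^i=a_s\}$. Starting from $L_{i,0}=1$, define
$$L_{i,t}=L_{i,t-1}\Big(1+I_t\,\mathbf 1\{Q_{i,t-1}<q,\ b_t^i=a_t\}\,\varphi_{\xi_t^i}(r_t)\Big),\qquad Z_t=\frac1N\sum_iL_{i,t}.$$
Each $L_{i,t}$ is nonnegative and has conditional mean $L_{i,t-1}$ given $(\mathcal G_{t-1},x_t)$. On $\mathcal A\cap\{Q_{i,T}\le q\}$, no factor of the likelihood ratio has been omitted, so $L_{i,T}=d\mathbb P_i/d\mathbb P_0$ there. By (8), $L_{i,t}^2(1+\chi)^{-\min\{Q_{i,t},q\}}$ is a supermartingale. Hence $\mathbb EL_{i,t}^2\le e^{\chi q}$.

*A fresh context is balanced.* For $\mathcal G_{t-1}$-measurable weights $0\le\omega_i\le L_{i,t-1}$, put
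$$\zeta_t(a,\xi)=\frac1N\sum_i\omega_i\Big(\mathbf 1\{x_t^i=(a,\xi)\}-\frac1{2k}\Big).$$
Given $\mathcal G_{t-1}$, the summands are independent and centered. Therefore
$$\mathbb E\sum_{a,\xi}\zeta_t(a,\xi)^2\le\frac1{N^2}\sum_i\mathbb EL_{i,t-1}^2\le v.\tag{18}$$
The sum includes all nonzero actions, so it also controls an action chosen after seeing $x_t$.

*Second moment.* Take $\omega_i=L_{i,t-1}\mathbf 1\{Q_{i,t-1}<q\}$, whose average $\bar\omega$ is at most $Z_{t-1}$. Then
$$Z_t-Z_{t-1}=I_t\Big(\frac{\bar\omega}k\bar\varphi(r_t)+\sum_\xi\zeta_t(a_t,\xi)\varphi_\xi(r_t)\Big).$$
By (8),
$$\mathbb E[Z_t^2\mid\mathcal G_{t-1},x_t]\le(1+\gamma I_t)Z_{t-1}^2+4\chi\sum_{a,\xi}\zeta_t(a,\xi)^2.$$
Divide by $(1+\gamma)^{I_1+\dots+I_t}$, take expectations and sum over $t$. With (17) and (18), this gives
$$\mathbb EZ_T^2\le e^{\gamma n}(1+4Tv)\le e^{1/100}.$$
Since $\mathbb EZ_T=1$, we obtain $\mathbb E|Z_T-1|\le1/8$.

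*Cost of truncation.* Now take $\omega_i=L_{i,t-1}$. The martingale property and (18) give
$$\begin{aligned}\frac1N\sum_i\mathbb E[L_{i,T}Q_{i,T}]&=\sum_t\mathbb E\Big[\frac{I_t}N\sum_iL_{i,t-1}\mathbf 1\{b_t^i=a_t\}\Big]\\&\le\frac1k\sum_t\mathbb E[I_tZ_{t-1}]+T\sqrt{2v}\\&=\frac1k\,\mathbb E\Big[Z_T\sum_tI_t\Big]+T\sqrt{2v}\ \le\ \frac nk+1.\end{aligned}$$
Thus $N^{-1}\sum_i\mathbb E[L_{i,T}\mathbf 1\{Q_{i,T}>q\}]\le1/8$. It follows that
$$\frac1N\sum_i\mathbb P_i(\mathcal A)\ge\mathbb E[Z_T\mathbf 1_{\mathcal A}]-\frac18\ge\mathbb P_0(\mathcal A)-\frac14.\qquad∎$$

### D.3 Proof of Theorem 6

Under $f_0$ we have $R_T=\Delta n_T/2$. Suppose that $\mathbb E_0R_T<\Delta n_\star/8$. Markov's inequality gives $\mathbb P_0(\mathcal A)\ge3/4$, so Lemma 9 supplies an $i$ with $\mathbb P_i(\mathcal A)\ge1/2$.

Let $Y$ count the rounds with $\xi_t^i=+1$. It is binomial with parameters $(T,1/2)$. Under $f_i$, playing action $0$ in such a round costs $\Delta/2$. Moreover,
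$$\mathbb E_i[Y\mathbf 1_{\mathcal A}]\ge\frac T4-\mathbb E_i\Big(\frac T2-Y\Big)_+\ge\frac T4-\frac{\sqrt T}4\ge\frac T8.$$
Since $n\le T/400$, we get $\mathbb E_iR_T\ge\frac\Delta2(T/8-n)\ge T\Delta/17$.

Using $k\ge K/2$, we have shown that for some constant $c_1\in(0,1)$, every algorithm satisfies
$$\mathbb E_0R_T\ge c_1\min\Big\{T\Delta,\frac{KD}\Delta,\frac{K^2}{\Delta^3}\Big\}\qquad\text{or}\qquad\max_i\mathbb E_iR_T\ge\frac{T\Delta}{17}.$$
Choose
$$\Delta=\min\{\Delta_0,c_1/2\}\cdot\min\{1,\ KD/B,\ (K^2/B)^{1/3}\}.$$
Then $c_1KD/\Delta$ and $c_1K^2/\Delta^3$ are both at least $2B$. If $\mathbb E_0R_T\le B$, the first alternative can therefore hold only as $\mathbb E_0R_T\ge c_1T\Delta$. Since $f_0\in\mathcal F$, either alternative proves (9).

For the last claim, suppose (1) holds with exponent $\alpha$, up to powers of $\log T$. Fix $\epsilon>0$ and take
$$K=2,\qquad B=T^{\alpha+\epsilon},\qquad D=B^{2/3},\qquad \mathcal F_1=\{f_0,f_1\},\qquad \mathcal F_2=\mathcal F.$$
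For large $T$, the regret under $f_0$ is at most $B$. Comparing (9) with the guarantee for $\mathcal F_2$ gives
$$cTB^{-1/3}\le T^{\alpha+\epsilon}B^{2(1-\alpha)/3}.$$
Let $T\to\infty$ and then $\epsilon\to0$. We obtain $1-\alpha/3\le\alpha+2\alpha(1-\alpha)/3$, that is, $2\alpha^2-6\alpha+3\le0$. Hence $\alpha\ge\alpha_\star$. ∎

## E EXPONENTIAL FAMILIES AND THE FRONTIER

**Lemma 10.** A regular family satisfies Assumption 1 with $\sigma_t=\eta=0$ and $V(\mu)=\operatorname{Var}(P_\mu)$. It also satisfies (8), and $\mathrm{KL}(P_{1/2}\|P_{1/2+\Delta})\le C\Delta^2$ for small $\Delta$.

*Proof.* Write $dP_\mu/dP_{1/2}=e^{\theta r-\psi(\theta)}$, where $\mu=\psi'(\theta)$. Means in $[0,1]$ correspond to a compact set of interior natural parameters, and $\psi''$ is bounded on a neighborhood of that set. Taylor's theorem gives the exponential-moment bound and the KL bound.

Since $d\mu/d\theta=\psi''=V$, differentiation gives
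$$V''=\frac{\psi''''\psi''-(\psi''')^2}{(\psi'')^3}.$$
Let $X$ be the standardized reward under $P_\mu$, and let $m_3=\mathbb EX^3$. Expressing cumulants through moments,
$$2+V''(\mu)=\mathbb EX^4-m_3^2-1=\mathbb E(X^2-m_3X-1)^2.$$
This is the identity behind Pearson's (1916) inequality. The right side vanishes only if $X$ takes at most two values. It is therefore positive, and continuity on $[0,1]$ supplies $c_V$ and $A$.

For $|\theta|\le\theta_0$, the first two derivatives of $dP_\mu/dP_{1/2}$ in $\mu$ are bounded by $C(1+r^2)e^{\theta_0|r|}$. This function lies in $L^2(P_{1/2})$ when $\theta_0$ is small. Taylor's theorem gives $\|\varphi_\pm\|\le C\Delta$. The linear terms cancel in $\bar\varphi$, so $\|\bar\varphi\|\le C\Delta^2$. ∎

### E.1 Upper Bound in Theorem 7

Give half of the prior mass to $f_0$ and spread the rest uniformly over $\mathcal F$. Take $\delta=1/T$ and a budget $B'\ge\ell\sqrt{KT}$. Under $f_0$, Lemma 3 gives $\mathcal E\le C\ell$ with probability at least $1-2/T$. By (7), $\mathbb E_{f_0}R_T\le C_2B'$ for a constant $C_2$.

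Choose $B'=\min\{B/C_2,\sqrt{\ell KTD}\}$. The hypotheses ensure that $B'\ge\ell\sqrt{KT}$, so the constraint under $f_0$ holds. Under any $f\in\mathcal F$, we have $\mathcal E\le CD$ with probability at least $1-2/T$. If $B'=\sqrt{\ell KTD}$, then (7) gives expected regret $O(\sqrt{\ell KTD})$. Otherwise $B'=B/C_2$. In both cases, (7) and $R_T\le T$ give expected regret at most $C\Psi\log^2T$.

### E.2 Lower Bound in Theorem 7

In view of (9), it remains to prove
$$\Phi(B,D)\ge c\min\big\{T,\sqrt{KTD/\log K}\big\}.$$
We recall the standard argument (Auer et al., 2002; Agarwal et al., 2012).

Use $S=\lfloor D/\log K\rfloor$ equally likely contexts and the $K^S$ functions $f_\vartheta(x,a)=\frac12+\Delta\mathbf 1\{a=\vartheta_x\}$. Fix $x$ and the other coordinates of $\vartheta$. Let $\mathbb Q$ be the law obtained by setting every mean at $x$ to $1/2$. By the chain rule and Lemma 10, the average of $\mathrm{KL}(\mathbb Q\|\mathbb P_\vartheta)$ over $\vartheta_x$ is at most $C\Delta^2T/(SK)$.

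Consider the probability that the algorithm would choose $\vartheta_x$ in round $t$ if shown $x$. Averaged over $\vartheta_x$, it equals $1/K$ under $\mathbb Q$. By the inequalities of Pinsker and Jensen, its average under $\mathbb P_\vartheta$ is at most
$$\frac1K+C\Delta\sqrt{\frac{T}{SK}}.$$
This is at most $3/4$ for $\Delta=c\min\{1,\sqrt{SK/T}\}$. Since $x_t$ is independent of the past, the regret averaged over $\vartheta$ is at least $T\Delta/4$. ∎
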